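# ON QUADRATIC GROWTH IN ELLIPTIC NEUMANN CONTROL PROBLEMS WITH NONLINEAR CONTROLS AND NO CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained distributed control problem is studied for a semilinear elliptic Neumann problem in two or three dimensions. The control enters the equation nonlinearly, and the cost depends on the state alone. The theorem of Casas and Tröltzsch on $L^2$-local solutions of this problem uses a Legendre condition that forbids zeros of the adjoint state. It is shown that, without such zeros, Pontryagin's principle is already equivalent to $L^2$-local optimality. The main result admits an arbitrary zero set. It gives a formula for the best constant of local quadratic growth in $L^1$ at a Pontryagin extremal, and hence second-order conditions without a gap. No Legendre condition, structural assumption, or transversality is required. In three dimensions the adjoint state is assumed to be $C^1$ near its zeros. An example shows that Hölder continuity of order less than one cannot replace this assumption.

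**Key words.** optimal control, semilinear elliptic equation, Pontryagin's principle, no-gap second-order conditions, quadratic growth, strong local solutions

**AMS subject classifications.** 35J61, 49J52, 49K20

## 1. Introduction

The subject of this paper is the control problem

$$
(\mathrm P)\qquad \min_{u\in\mathcal U_{ad}}J(u)=\int_\Omega L(x,y_u(x))\,dx,
$$

where $\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$ with real numbers $\alpha<\beta$, and the state $y_u$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a Lipschitz domain, $A$ has bounded measurable coefficients, and $f$ is nonincreasing in $y$. Section 2 lists the hypotheses. The Hamiltonian is $H(x,y,\varphi,u)=L(x,y)+\varphi f(x,y,u)$. The state and adjoint state of a control $\bar u$ are denoted by $\bar y$ and $\bar\varphi$.

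For $f$ of class $C^2$ in $(y,u)$, Casas and Tröltzsch [4, Theorem 6.1] proved that a stationary control $\bar u$ is an $L^2$-local solution with quadratic growth under two hypotheses. The first is the Legendre condition

$$
H_{uu}(x,\bar y(x),\bar\varphi(x),s)\ge\nu>0\quad\text{for a.a. }x\in\Omega\text{ and all }s\in[\alpha,\beta]. \tag{1.2}
$$

The second is either positivity of $J''(\bar u)$ on the critical cone or the structural assumption

$$
\big|\{x\in\Omega:|H_u(x,\bar y,\bar\varphi,\bar u)|<\varepsilon\}\big|\le K\varepsilon^\gamma\quad\text{for all small }\varepsilon>0 \tag{1.3}
$$

with $\gamma>1$. We want to replace these hypotheses by a condition that is both necessary and sufficient for growth. Three facts determine the approach.

- Since $H_{uu}=\bar\varphi f_{uu}$, condition (1.2) forbids zeros of $\bar\varphi$. Then $\bar y$ is the least or the greatest of all states, and the theorem applies to at most two controls, whatever $L$ may be (Remark 3.2).
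- If $\bar\varphi$ has zeros, the critical variations can concentrate and converge to measures. The mixed term of $J''(\bar u)$, which contains $\bar\varphi f_{yu}$, is in general not continuous on measures, because the Green function is unbounded.
- A variation that is small in $L^2$ need not be small pointwise. In Example 5.2, local optimality depends on a parameter that affects neither $J'(\bar u)$ nor $J''(\bar u)$.

For ordinary differential equations, a second-order theory of such variations is developed by Milyutin and Osmolovskii [12]. For elliptic equations with nonlinear controls, Bayen, Bonnans, and Silva [1] characterized quadratic growth in $L^2$. This requires quadratic growth of the Hamiltonian, which for (P) again excludes zeros of $\bar\varphi$. Necessary conditions for singular controls are given in [11].

When $\bar\varphi$ may vanish, the sufficiency results known to us concern controls that enter affinely. Conditions giving growth in terms of the state are found in [2, 3, 9]. Under (1.3) with $\gamma=1$, Casas, D. Wachsmuth, and G. Wachsmuth obtained sufficient conditions for quadratic growth in $L^1$, for additive controls in [5] and for bilinear controls in [6]. The result closest to ours is the no-gap theorem of Christof and G. Wachsmuth [7, Theorem 6.4]; see also [17]. It needs the structural assumption and a second derivative that is weak* continuous on measures. We take from these works the use of measures as critical directions.

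The results of this paper are the following.

1. If $\bar\varphi$ has no zero in $\bar\Omega$, Pontryagin's principle is equivalent to $L^2$-local optimality. In particular, the second hypothesis of [4, Theorem 6.1] can be deleted. If (1.3) is kept instead, (1.2) can be weakened to convexity of $H$ in $u$. This needs $\gamma>1$ for $n=2$, and $\gamma>3/(2+\sigma)$ for $n=3$ and $\bar\varphi\in C^{0,\sigma}(\bar\Omega)$. Both thresholds are sharp (Theorem 3.1, Examples 4.7 and 5.2).
2. The main result, Theorem 4.1, determines the best constant of local quadratic growth, in $L^1$ and in certain weaker distances, at an arbitrary Pontryagin extremal. For $n=2$ it needs only the standing assumptions. For $n=3$ it needs $\bar\varphi$ to be $C^1$ near its zeros, and slightly more for the weaker distances. Whenever the growth holds, it extends to all controls whose states are uniformly close to $\bar y$.
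3. Under the same regularity, we evaluate the constant for control-affine equations, including bilinear ones, if (1.3) holds with $\gamma=1$ and $f_u$, $f_{yu}$ are continuous along $\bar y$ (Theorem 5.1).

The key step is Lemma 4.3. The linearized states of concentrating variations may be unbounded, but their products with $\bar\varphi$ are compact in $C(\bar\Omega)$, and this suffices to treat the mixed term. At this level of generality the second-order functional contains a lower limit over scales and is not a quadratic form. If its minimum is zero, local optimality remains undecided.

## 2. Assumptions and preliminary results

The following assumptions hold throughout. They are those of [4], with less regularity in $u$. Subscripts denote partial derivatives, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

*Assumption 1.* The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. The operator

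$$
Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y
$$

is uniformly elliptic, with $a_{ij},a_0\in L^\infty(\Omega)$, $a_0\ge0$, and $a_0\not\equiv0$.

*Assumption 2.* The function $f:\Omega\times\mathbb R\times[\alpha,\beta]\to\mathbb R$ is measurable in $x$, and $f,f_y,f_{yy}$ are continuous in $(y,u)$. Moreover, $f_y\le0$ and $f(\cdot,0,\alpha)\in L^{\bar p}(\Omega)$ for some $\bar p>n/2$. Uniformly in $x$ and for $y$ in bounded sets, $f_y$ and $f_{yy}$ are bounded, and $f$ and $f_y$ are Lipschitz continuous in $u$.

*Assumption 3.* The function $L:\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$ and $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$ and $L_y(\cdot,0)\in L^{\bar p}(\Omega)$. The derivative $L_{yy}$ is bounded, uniformly in $x$ and for $y$ in bounded sets.

Every $u\in\mathcal U_{ad}$ has a unique state $y_u\in H^1(\Omega)\cap C(\bar\Omega)$, and these states are uniformly bounded; see [4, Theorem 2.1], whose proof uses only Lipschitz continuity in $u$.

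Put $\Phi(r)=1+|\log r|$ if $n=2$ and $\Phi(r)=1/r$ if $n=3$, and define

$$
Ig(x)=\int_\Omega\Phi(|x-x'|)\,|g(x')|\,dx'.
$$

The next lemma collects the known facts on linear equations that we need.

**Lemma 2.1.** *Let $0\le c\in L^\infty(\Omega)$ and $g\in L^p(\Omega)$ with $p>n/2$. Let $w\in H^1(\Omega)$ solve $Aw+cw=g$, $\partial_{n_A}w=0$.*

1. *There is $\sigma>0$ with $\|w\|_{C^{0,\sigma}(\bar\Omega)}\le C\|g\|_p$. If $g\ge0$, then $w\ge0$.*
2. *With a constant independent of $c$ and $g$,*
$$
|w|\le C\,Ig\quad\text{in }\bar\Omega. \tag{2.1}
$$
3. *If $x\in\bar\Omega$ and $g=0$ a.e. in $\Omega\cap B_r(x)$, then $|w(x)|\le C_r\|w\|_2$, with $C_r$ independent of $x$ and $g$.*

*The same holds for the adjoint operator $A^*$.*

*Proof.* The Hölder estimate is proved in [13]. Positivity follows by testing with $w^-$, and it implies $|w|\le A^{-1}|g|$. For $t\le1$, the Neumann heat kernel of $A$ is at most $Ct^{-n/2}e^{-|x-x'|^2/(Ct)}$; see [8] and [14, Chapter 6]. By coercivity and the semigroup property, it is at most $Ce^{-t/C}$ for $t\ge1$. Integration in $t$ gives (2.1).

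Part 3 is the local maximum estimate [10, Theorem 8.17]. It holds up to $\Gamma$ for the Neumann problem, since Moser's iteration uses only Lipschitz cutoff functions and the Sobolev embedding of $H^1(\Omega)$. ∎

The kernel $\Phi(|\cdot|)$ belongs to $L^q_{loc}(\mathbb R^n)$ for $q<3$. Therefore

$$
\|Ig\|_2\le C\|g\|_1,\qquad \|Ig\|_\infty\le C\|g\|_{7/4}. \tag{2.2}
$$

Fix $\bar u\in\mathcal U_{ad}$ with state $\bar y$. Its adjoint state solves

$$
A^*\bar\varphi=f_y(x,\bar y,\bar u)\bar\varphi+L_y(x,\bar y)\ \text{ in }\Omega,\qquad \partial_{n_{A^*}}\bar\varphi=0\ \text{ on }\Gamma.
$$

From now on $\sigma\in(0,1]$ is any exponent with $\bar\varphi\in C^{0,\sigma}(\bar\Omega)$. We set $Z=\{x\in\bar\Omega:\bar\varphi(x)=0\}$, $\bar H_{yy}=H_{yy}(\cdot,\bar y,\bar\varphi,\bar u)$, and

$$
\begin{aligned}
d_0(x,s)&=f(x,\bar y(x),s)-f(x,\bar y(x),\bar u(x)),\\
d_1(x,s)&=f_y(x,\bar y(x),s)-f_y(x,\bar y(x),\bar u(x)).
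\end{aligned}
$$

Then $|d_i(x,s)|\le C|s-\bar u(x)|$. We write $d_i(u)$ for the function $x\mapsto d_i(x,u(x))$, and

$$
D(u)=\int_\Omega\bar\varphi\,d_0(u)\,dx=\int_\Omega\big[H(x,\bar y,\bar\varphi,u)-H(x,\bar y,\bar\varphi,\bar u)\big]\,dx.
$$

The control $\bar u$ is an *extremal* if it satisfies Pontryagin's principle, that is,

$$
\bar\varphi(x)\,d_0(x,s)\ge0\quad\text{for a.a. }x\in\Omega\text{ and all }s\in[\alpha,\beta]. \tag{2.3}
$$

In that case $D(u)=\|\bar\varphi\,d_0(u)\|_1$.

All $L^p$-topologies with $p<\infty$ coincide on $\mathcal U_{ad}$. The expressions *near $\bar u$*, *local solution*, and $u\to\bar u$ refer to this topology. A *strong neighborhood* of $\bar u$ is a set $\{u\in\mathcal U_{ad}:\|y_u-\bar y\|_\infty\le\varepsilon\}$ with $\varepsilon>0$.

**Lemma 2.2.** *Let $u\in\mathcal U_{ad}$, $w=y_u-\bar y$, and*

$$
c_u=\int_0^1f_y(\cdot,\bar y+\tau w,u)\,d\tau,\qquad R_u=\int_0^1(1-\tau)H_{yy}(\cdot,\bar y+\tau w,\bar\varphi,u)\,d\tau.
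$$

*The functions $c_u\le0$ and $R_u$ are bounded uniformly in $u$, and*

$$
Aw-c_uw=d_0(u),\qquad \partial_{n_A}w=0, \tag{2.4}
$$

$$
|w|\le C\,Id_0(u),\qquad \|w\|_2\le C\|d_0(u)\|_1,\qquad \|w\|_\infty\le C\|u-\bar u\|_2, \tag{2.5}
$$

$$
J(u)-J(\bar u)=D(u)+\int_\Omega\bar\varphi\,d_1(u)\,w\,dx+\int_\Omega R_uw^2\,dx, \tag{2.6}
$$

$$
|J(u)-J(\bar u)-D(u)|\le C\|u-\bar u\|_2\,\|d_0(u)\|_1. \tag{2.7}
$$

*Proof.* The difference of the two state equations is (2.4), and (2.5) follows from (2.1) and (2.2). Testing this difference with $\bar\varphi$ and the adjoint equation with $w$ gives

$$
\int_\Omega\bar\varphi\,[f(x,y_u,u)-f(x,\bar y,\bar u)]\,dx=\int_\Omega H_y(x,\bar y,\bar\varphi,\bar u)\,w\,dx.
$$

Hence

$$
J(u)-J(\bar u)=\int_\Omega\big[H(x,y_u,\bar\varphi,u)-H(x,\bar y,\bar\varphi,\bar u)-H_y(x,\bar y,\bar\varphi,\bar u)w\big]\,dx.
$$

Taylor's formula for $H(x,\cdot,\bar\varphi,u)$ yields (2.6). Finally, (2.7) follows from (2.5), (2.6), and the Cauchy–Schwarz inequality. ∎

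The next lemma extends growth estimates to strong neighborhoods.

**Lemma 2.3.** *Suppose that, for some $\varepsilon>0$, every sequence in $\mathcal U_{ad}$ with $\|u_k-\bar u\|_1\le\varepsilon$ and $J(u_k)\to J(\bar u)$ converges to $\bar u$. Then every neighborhood of $\bar u$ contains a strong neighborhood.*

*Proof.* Let $y_{u_k}\to\bar y$ uniformly. We must show that $u_k\to\bar u$. Testing (2.4) with $w$ gives $\|w\|_{H^1(\Omega)}^2\le C\int_\Omega d_0(u)w\,dx$. Thus $y_{u_k}\to\bar y$ in $H^1(\Omega)$. By (2.4), the bounded sequence $d_0(u_k)$ then tends to zero weakly in $L^2(\Omega)$.

Let $F\subset\Omega$ be measurable with $(\beta-\alpha)|F|\le\varepsilon$. Define $\tilde u_k=u_k$ in $F$ and $\tilde u_k=\bar u$ elsewhere. Then $d_0(\tilde u_k)=\chi_Fd_0(u_k)$ tends to zero weakly in $L^2(\Omega)$, hence strongly in $H^1(\Omega)^*$. The same energy inequality gives $y_{\tilde u_k}\to\bar y$ in $H^1(\Omega)$. Since the states are uniformly bounded, $J(\tilde u_k)\to J(\bar u)$. By hypothesis, $u_k\to\bar u$ in $L^1(F)$. Finitely many such sets $F$ cover $\Omega$. ∎

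## 3. Sufficiency of Pontryagin's principle

We first treat the cases in which no second-order condition is needed. Put

$$
\gamma_*=1\ \text{ if }n=2,\qquad \gamma_*=\frac3{2+\sigma}\ \text{ if }n=3,
$$

and consider the property

$$
\text{for every }\eta\in(0,1):\qquad J(u)\ge J(\bar u)+(1-\eta)D(u)\quad\text{near }\bar u. \tag{3.1}
$$

**Theorem 3.1.** *Let Assumptions 1–3 hold.*

1. *Suppose that $Z=\emptyset$. Then $\bar u$ is a local solution if and only if it is an extremal, and in this case (3.1) holds.*

2. *There is $\delta>0$ with*
$$
J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\quad\text{near }\bar u \tag{3.2}
$$
*if and only if there is $\nu>0$ with*
$$
\bar\varphi(x)d_0(x,s)\ge\frac\nu2|s-\bar u(x)|^2\quad\text{for a.a. }x\text{ and all }s\in[\alpha,\beta]. \tag{3.3}
$$
*More precisely, (3.2) implies (3.3) with $\nu=\delta$. Conversely, (3.3) implies $Z=\emptyset$, (3.1), and (3.2) for every $\delta\in(0,\nu)$.*

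3. *Suppose that $\bar u$ is an extremal and that, for some $c_0>0$ and $\gamma>\gamma_*$,*
$$
D(u)\ge c_0\|u-\bar u\|_1^{1+1/\gamma}\quad\forall u\in\mathcal U_{ad}. \tag{3.4}
$$
*Then (3.1) holds.*

*In parts 2 and 3, the growth estimates also hold in strong neighborhoods of $\bar u$.*

*Proof.* Assume (3.2) with some $\delta\ge0$. Take $u=s$ in a small ball $B\subset\Omega$ and $u=\bar u$ elsewhere. By (2.7),

$$
\int_B\Big[\bar\varphi\,d_0(x,s)-\frac\delta2|s-\bar u|^2\Big]dx\ge-C|B|^{3/2}.
$$

Lebesgue's differentiation theorem for rational $s$, and continuity in $s$, give (3.3) with $\nu=\delta$. In particular, every local solution is an extremal.

If $\bar u$ is an extremal and $Z=\emptyset$, then $\|d_0(u)\|_1\le CD(u)$. Hence (2.7) implies (3.1), and part 1 is proved.

Assume (3.3), and choose for each $x$ an endpoint $s$ with $|s-\bar u(x)|\ge(\beta-\alpha)/2$. Since $d_0$ is bounded, $|\bar\varphi|$ is bounded away from zero. Part 2 now follows from part 1.

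For part 3, let $v=u-\bar u$ and $g=d_0(u)$. By Hölder continuity of $\bar\varphi$,

$$
|\bar\varphi(x)|\,Ig(x)\le C\int_\Omega|x-x'|^\sigma\Phi(|x-x'|)\,|g(x')|\,dx'+I(\bar\varphi g)(x).
$$

The last term is at most $C\|\bar\varphi g\|_2\le CD(u)^{1/2}$. For $n=2$, the integral is at most $C\|g\|_1$. For $n=3$, splitting at $|x-x'|=r$ bounds it by $C(r^{2+\sigma}+r^{\sigma-1}\|g\|_1)$, and we take $r=\|g\|_1^{1/3}$. In both cases the integral is at most $C\|v\|_1^{1/\gamma_*}$. From (2.5) and (2.6) we obtain

$$
|J(u)-J(\bar u)-D(u)|\le C\big(\|v\|_1^{1+1/\gamma_*}+\|v\|_1D(u)^{1/2}\big).
$$

By (3.4) and $\gamma>\gamma_*\ge1$, the right-hand side is $o(D(u))$ as $u\to\bar u$. This proves (3.1). The last assertion follows from Lemma 2.3. ∎

*Remark 3.2.* Let $f$ be $C^2$ in $u$, and let $\bar u$ satisfy (1.2) and the variational inequality $J'(\bar u)(u-\bar u)\ge0$ on $\mathcal U_{ad}$. Taylor's formula in $s$ gives (3.3). For every $\eta\in(0,1)$, Theorem 3.1 then yields

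$$
J(u)\ge J(\bar u)+(1-\eta)\Big[J'(\bar u)(u-\bar u)+\frac\nu2\|u-\bar u\|_2^2\Big]
$$

in a strong neighborhood. This contains both conclusions of [4, Theorem 6.1]; for the first one, insert the lower bound for $J'(\bar u)$ that follows from (1.3). Part 2 is the analogue for (P) of the characterization in [1], with the condition on the critical cone removed.

If $\bar u$ is an extremal with $\bar\varphi>0$, then $d_0\ge0$, and (2.4) gives $y_u\ge\bar y$ for all $u\in\mathcal U_{ad}$. Under (3.3), $\bar u(x)$ is also the unique minimizer of $f(x,\bar y(x),\cdot)$. The case $\bar\varphi<0$ is symmetric. So (3.3) can hold for at most two controls, and they do not depend on $L$.

*Remark 3.3.* Suppose that $\bar\varphi d_0(x,s)\ge\xi(x)|s-\bar u(x)|$, where $\xi\ge0$ and $|\{\xi<\varepsilon\}|\le K\varepsilon^\gamma$ for all $\varepsilon>0$. As in [4, Theorem 5.2],

$$
D(u)\ge\varepsilon\|u-\bar u\|_1-(\beta-\alpha)K\varepsilon^{1+\gamma},
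$$

and optimization in $\varepsilon$ gives (3.4). If $\bar u$ is stationary and $H(x,\bar y,\bar\varphi,\cdot)$ is convex, one may take $\xi=|H_u(\cdot,\bar y,\bar\varphi,\bar u)|$, so that (1.3) implies (3.4).

## 4. Second-order necessary and sufficient optimality conditions

In this section $\bar u$ is an extremal and $Z$ is arbitrary. Growth is measured by

$$
\varrho(u)=\int_\Omega\omega(x,u(x))\,dx,
$$

where $\omega$ satisfies the following assumption.

*Assumption 4.* The function $\omega:\Omega\times[\alpha,\beta]\to[0,\infty)$ is a bounded Carathéodory function. For a.a. $x$, it vanishes exactly at $s=\bar u(x)$, and

$$
|d_0(x,s)|+|\bar\varphi(x)|^\theta|d_1(x,s)|\le C\,\omega(x,s) \tag{4.1}
$$

for some $\theta\in[0,1)$. If $n=3$, we also require that $\theta<1/2$ and that $\bar\varphi$ agree near $Z$ with a function in $C^1(\mathbb R^3)$ whose gradient has a modulus of continuity $o(r^{\theta/(1-\theta)})$ as $r\to0$.

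The basic choice is $\omega(x,s)=|s-\bar u(x)|$ with $\theta=0$, which gives $\varrho(u)=\|u-\bar u\|_1$. For this choice Assumption 4 always holds if $n=2$. If $n=3$, it asks only that $\bar\varphi$ be $C^1$ near its zeros. For any $\omega$ as in Assumption 4, passing to a.e. convergent subsequences shows that $\varrho(u)\to0$ if and only if $u\to\bar u$.

Let $Sg$ be the solution of $Az-f_y(x,\bar y,\bar u)z=g$, $\partial_{n_A}z=0$. By Lemma 2.1, the adjoint solution operator $S^*:L^2(\Omega)\to C(\bar\Omega)$ is compact. For a finite signed Borel measure $\mu$ on $\bar\Omega$, define $z_\mu\in L^2(\Omega)$ by

$$
\int_\Omega z_\mu\,g\,dx=\langle\mu,S^*g\rangle\quad\forall g\in L^2(\Omega).
$$

The map $\mu\mapsto z_\mu$ extends $S$. It takes weak* convergent sequences to strongly convergent ones.

The *space of critical directions* $\mathcal C$ consists of the measures $\mu$ supported in $Z$ for which $|\bar\varphi|^{1-\theta}z_\mu$ has a representative in $C(\bar\Omega)$ that vanishes on $Z$. For $z\in L^2(\Omega)$, $\psi\in C(\bar\Omega)$, and $\lambda\in\mathbb R$, put

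$$
E(z,\psi,\lambda)=\int_\Omega\max_{s\in[\alpha,\beta]}\big\{(\psi-\bar\varphi)\,d_0(x,s)-\bar\varphi z\,d_1(x,s)+\lambda\,\omega(x,s)\big\}\,dx. \tag{4.2}
$$

Let $K_N\subset C(\bar\Omega)\times\mathbb R$ be the compact convex set of pairs $(\psi,\lambda)$ for which $\|\psi\|_\infty$, the Lipschitz constant of $\psi$, and $|\lambda|$ are at most $N$. For $\mu\in\mathcal C$, the second-order functional is

$$
\mathcal Q(\mu)=\frac12\int_\Omega\bar H_{yy}z_\mu^2\,dx+\sup_{N\in\mathbb N}\ \liminf_{t\searrow0}\ \max_{(\psi,\lambda)\in K_N}\Big\{\langle\mu,\psi\rangle+\lambda-\frac{E(tz_\mu,t\psi,t\lambda)}{t^2}\Big\}. \tag{4.3}
$$

The only differential equation in (4.3) is the linear one for $z_\mu$, and the control appears only in the pointwise maximum (4.2). The number $\lambda$ is a multiplier for the normalization $\varrho(u)=t$. Consequently $\mathcal Q$ is not homogeneous. The value $\mathcal Q(0)$ accounts for variations that do not move the state to first order.

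**Theorem 4.1.** *Let Assumptions 1–4 hold and let $\bar u$ be an extremal. Then $\mathcal Q$ attains its infimum on $\mathcal C$, and*

$$
\liminf_{u\to\bar u,\ u\ne\bar u}\frac{J(u)-J(\bar u)}{\varrho(u)^2}=\min_{\mu\in\mathcal C}\mathcal Q(\mu)\in(-\infty,+\infty]. \tag{4.4}
$$

*If $\bar u$ is a local solution, then $\mathcal Q\ge0$ on $\mathcal C$. Moreover, the following statements are equivalent.*

(a) *$\mathcal Q(\mu)>0$ for all $\mu\in\mathcal C$, including $\mu=0$.*

(b) *There is $\delta>0$ such that $J(u)\ge J(\bar u)+\delta\varrho(u)^2$ near $\bar u$.*

(c) *There are $\delta,\varepsilon>0$ such that*

$$
J(u)\ge J(\bar u)+\delta\big(D(u)+\varrho(u)^2+\|y_u-\bar y\|_2^2\big)
$$

*for all $u\in\mathcal U_{ad}$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

*Remark 4.2.* Quadratic growth in $L^1$ does not imply the structural assumption. For $A=-\Delta+1$, $f=u$, $L=y^2$, $[\alpha,\beta]=[0,1]$, and $\bar u=0$, we have $\bar\varphi\equiv0$ and yet $J(u)\ge\|u\|_1^2/|\Omega|$.

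The exponent $\theta$ is meant for controls with interior values. Suppose that $f_{uu}$ is bounded and that $\bar u$ stays in a compact subset of $(\alpha,\beta)$ on a set $F\subset\Omega\setminus Z$ with $\int_F|\bar\varphi|^{-1}dx=\infty$. Then $f_u(x,\bar y,\bar u)=0$ on $F$. For $v=|\bar\varphi|^{-1}\chi_{F\cap\{|\bar\varphi|>h\}}$, estimate (2.7) gives

$$
J(\bar u+\tau v)-J(\bar u)\le C\tau^2\|v\|_1+O(\tau^3).
$$

Since $\|v\|_1\to\infty$ as $h\to0$, quadratic growth in $L^1$ fails. If $|Z|=0$, the theorem can then be applied with the weaker distance given by $\omega=|d_0|+|\bar\varphi|^\theta|s-\bar u|$, for any $\theta>0$ allowed by Assumption 4.

The proof of Theorem 4.1 rests on four lemmas. We use the abbreviation

$$
[g]=\|g\|_1+\|\bar\varphi g\|_1^{1/2}
$$

and note that $[d_0(u)]\le C\varrho(u)+D(u)^{1/2}$.

**Lemma 4.3.** *For every $M>0$ there is a bounded nondecreasing function $e:[0,\infty)\to[0,\infty)$, with $e(h)\to0$ as $h\to0$, such that*

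$$
|\bar\varphi(x)|^{1-\theta}\,Ig(x)\le e(|\bar\varphi(x)|)\,[g] \tag{4.5}
$$

*for all $x\in\bar\Omega$ and all $g$ with $\|g\|_\infty\le M$.*

*Proof.* Extend $g$ by zero and put $t=[g]$, $h=|\bar\varphi(x)|$. We may assume $t,h>0$. All balls are centered at $x$.

Suppose that $r\le1$ and $|\bar\varphi|\ge h/2$ in $\Omega\cap B_r$. Then $\|g\|_{L^2(B_r)}^2\le2Mt^2/h$. The norm of the kernel in $L^2(B_r)$ is at most $Cr^{1/2}$, so

$$
\int_{B_r}\Phi(|x-x'|)\,|g(x')|\,dx'\le C(r/h)^{1/2}\,t. \tag{4.6}
$$

By Hölder continuity, this applies to $r_0=ch^{1/\sigma}$ for a small constant $c$, which we choose so that $r_0\le\min\{1,h\}$. Thus $B_{r_0}$ contributes at most $Ct$ to $Ig(x)$, and its complement at most $C\Phi(r_0)t$.

For $n=2$ we obtain $Ig(x)\le C(1+|\log h|)t$, which proves the lemma. For $n=3$ we obtain $Ig(x)\le Ch^{-1/\sigma}t$, so only small values of $h$ remain to be considered.

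Let $n=3$. Fix $T\ge1$ and put $R=Th^{1-\theta}$. By compactness, $\operatorname{dist}(x,Z)\to0$ uniformly as $h\to0$. Hence, for $h$ below a threshold depending on $T$, we have $r_0\le R\le1$, and $\bar\varphi$ agrees in $\Omega\cap B_R$ with the $C^1$ function of Assumption 4. We denote that function by $\bar\varphi$ as well. After decreasing the threshold, the assumed modulus of continuity gives

$$
|\nabla\bar\varphi(x')-\nabla\bar\varphi(x)|\le\frac{h^\theta}{8T}=\frac h{8R}\quad\forall x'\in B_R.
$$

The complement of $B_R$ contributes at most $t/R$ to $Ig(x)$. For $B_R$ we distinguish two cases.

If $|\nabla\bar\varphi(x)|\le h/(4R)$, then $|\bar\varphi|\ge h/2$ in $B_R$, and (4.6) applies with $r=R$.

Otherwise, the derivative of $\bar\varphi$ in the direction of $\nabla\bar\varphi(x)$ is at least $h/(8R)$ throughout $B_R$. By Fubini's theorem, $|\{|\bar\varphi|<\eta\}\cap B_r|\le C\eta r^2R/h$ for all $r\le R$ and $\eta>0$. Therefore

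$$
\int_{B_r}|g|\,dx'\le\inf_{\eta>0}\Big(\frac{t^2}\eta+CM\eta\,r^2\frac Rh\Big)\le C\,t\,r\,(R/h)^{1/2}.
$$

So each annulus $B_r\setminus B_{r/2}$ with $r=2^{-j}R$ contributes at most $Ct(R/h)^{1/2}$. At most $C(1+|\log h|)$ of these annuli are needed to cover $B_R\setminus B_{r_0}$.

In both cases, with $C$ independent of $T$,

$$
h^{1-\theta}Ig(x)\le Ct\Big(\frac1T+T^{1/2}h^{1-3\theta/2}(1+|\log h|)\Big).
$$

Letting first $h\to0$ and then $T\to\infty$ completes the proof. ∎

The splitting in the next proof is adapted from [6, Lemma 2.5]. Local estimates for linearized states away from $Z$ are also used in [9].

**Lemma 4.4.** *Let $0<t_k\to0$, $\|g_k\|_\infty\le M$, and $[g_k]\le Mt_k$. If $g_k/t_k\overset{*}{\rightharpoonup}\mu$ as measures on $\bar\Omega$, then $\mu\in\mathcal C$ and*

$$
\|Sg_k/t_k-z_\mu\|_2+\big\||\bar\varphi|^{1-\theta}(Sg_k/t_k-z_\mu)\big\|_\infty\to0.
$$

*Proof.* Since $\|\bar\varphi g_k/t_k\|_1\to0$, the measure $\mu$ is supported in $Z$. We already know that $\zeta_k=Sg_k/t_k\to z_\mu$ in $L^2(\Omega)$. The functions $|\bar\varphi|^{1-\theta}\zeta_k$ are continuous and vanish on $Z$. It remains to show that they form a Cauchy sequence in $C(\bar\Omega)$.

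Fix $h>0$. On $\{|\bar\varphi|\le2h\}$ they are bounded by $Ce(2h)$, by (2.1) and Lemma 4.3.

Write $g_k=g_k'+g_k''$ with $g_k''=g_k\chi_{\{|\bar\varphi|>h\}}$. Then $\|g_k''\|_1\le M^2t_k^2/h$, and hence

$$
\|Sg_k''\|_\infty\le C\|g_k''\|_{7/4}\le C_h\,t_k^{8/7}=o(t_k).
$$

Thus $Sg_k'/t_k$ is a Cauchy sequence in $L^2(\Omega)$. All $g_k'$ vanish within a fixed distance of the set $\{|\bar\varphi|\ge2h\}$. By part 3 of Lemma 2.1, $Sg_k'/t_k$ is uniformly Cauchy on this set, and so is $\zeta_k$. Since $e(2h)\to0$ as $h\to0$, the assertion follows. ∎

For $t>0$, $u\in\mathcal U_{ad}$, and $\mu\in\mathcal C$, define

$$
P_t(u,\mu)=\frac{D(u)}{t^2}+\frac1t\int_\Omega\bar\varphi z_\mu\,d_1(u)\,dx+\frac12\int_\Omega\bar H_{yy}z_\mu^2\,dx.
$$

**Lemma 4.5.** *For all $u\in\mathcal U_{ad}$,*

$$
J(u)-J(\bar u)\ge\tfrac12D(u)-C\varrho(u)^2. \tag{4.7}
$$

*If $0<t_k\to0$, $\varrho(u_k)=O(t_k)$, $D(u_k)=O(t_k^2)$, and $d_0(u_k)/t_k\overset{*}{\rightharpoonup}\mu$, then $\mu\in\mathcal C$ and*

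$$
\frac{J(u_k)-J(\bar u)}{t_k^2}=P_{t_k}(u_k,\mu)+o(1). \tag{4.8}
$$

*Proof.* By (4.1), every measurable function $\zeta$ satisfies

$$
\int_\Omega|\bar\varphi\,d_1(u)\,\zeta|\,dx\le C\varrho(u)\,\big\||\bar\varphi|^{1-\theta}\zeta\big\|_\infty. \tag{4.9}
$$

Together with (2.5), (2.6), and Lemma 4.3, this gives

$$
|J(u)-J(\bar u)-D(u)|\le C\varrho(u)\big(\varrho(u)+D(u)^{1/2}\big).
$$

Young's inequality yields (4.7).

For the second assertion, put $w_k=y_{u_k}-\bar y$ and $q_k=c_{u_k}-f_y(\cdot,\bar y,\bar u)$. We have $u_k\to\bar u$, $\|w_k\|_\infty\to0$, and $\|w_k\|_2\le Ct_k$. Hence $q_k\to0$ in $L^p(\Omega)$ for every $p<\infty$. By (2.4), $w_k=Sd_0(u_k)+S(q_kw_k)$, and

$$
\|S(q_kw_k)\|_\infty\le C\|q_kw_k\|_{7/4}\le C\|q_k\|_{14}\|w_k\|_2=o(t_k).
$$

Lemma 4.4, applied to $g_k=d_0(u_k)$, now shows that $\mu\in\mathcal C$ and

$$
\|w_k/t_k-z_\mu\|_2+\big\||\bar\varphi|^{1-\theta}(w_k/t_k-z_\mu)\big\|_\infty\to0.
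$$

By (4.9), replacing $w_k$ by $t_kz_\mu$ in the first integral of (2.6) causes an error $o(t_k^2)$. In the second integral, $R_{u_k}$ is bounded and converges in measure to $\frac12\bar H_{yy}$, while $(w_k/t_k)^2\to z_\mu^2$ in $L^1(\Omega)$. This proves (4.8). ∎

Let $\|\mu\|_*=\max\{\langle\mu,\psi\rangle:(\psi,0)\in K_1\}$. For bounded sequences of measures, convergence in this norm is equivalent to weak* convergence. The last lemma writes $\mathcal Q$ through Lipschitz regularizations, a standard way of describing lower epi-limits; cf. [15].

**Lemma 4.6.** *For every $\mu\in\mathcal C$,*

$$
\mathcal Q(\mu)=\sup_N\ \liminf_{t\searrow0}\ \inf_{u\in\mathcal U_{ad}}\Big\{P_t(u,\mu)+N\Big\|\mu-\frac{d_0(u)}t\Big\|_*+N\Big|1-\frac{\varrho(u)}t\Big|\Big\}. \tag{4.10}
$$

*Proof.* Fix $N$ and $t$, and consider the affine functions

$$
\mathcal L_u(\psi,\lambda)=P_t(u,\mu)+\Big\langle\mu-\frac{d_0(u)}t,\psi\Big\rangle+\lambda\Big(1-\frac{\varrho(u)}t\Big)
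$$

on $K_N$. The maximum of $\mathcal L_u$ is the expression in braces in (4.10). The pointwise maximum in (4.2) is attained by a measurable selection [15, Theorem 14.37]. Therefore

$$
\inf_u\mathcal L_u(\psi,\lambda)=\frac12\int_\Omega\bar H_{yy}z_\mu^2\,dx+\langle\mu,\psi\rangle+\lambda-\frac{E(tz_\mu,t\psi,t\lambda)}{t^2}.
$$

It remains to exchange the infimum over $u$ and the maximum over $K_N$.

Let $X$ be the closure of $\{\mathcal L_u:u\in\mathcal U_{ad}\}$ in $C(K_N)$. Given $u,u'\in\mathcal U_{ad}$ and $\tau\in(0,1)$, choose unions $F_j$ of thin parallel strips with $\chi_{F_j}\overset{*}{\rightharpoonup}\tau$ in $L^\infty(\Omega)$. Put $u_j=u$ in $F_j$ and $u_j=u'$ elsewhere. Then $\mathcal L_{u_j}\to\tau\mathcal L_u+(1-\tau)\mathcal L_{u'}$ pointwise on $K_N$. These functions have a common Lipschitz constant, so the convergence is uniform. Hence $X$ is convex.

The evaluation map on $X\times K_N$ is continuous and affine in each variable, and $K_N$ is compact and convex. Sion's minimax theorem [16] gives $\inf_X\max_{K_N}=\max_{K_N}\inf_X$. By density, both infima may be taken over the functions $\mathcal L_u$. ∎

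*Proof of Theorem 4.1.* Denote the left-hand side of (4.4) by $\ell$. By (4.7), $\ell>-\infty$.

*Step 1: if $\ell<\infty$, there is $\mu\in\mathcal C$ with $\mathcal Q(\mu)\le\ell$.* Choose $u_k\to\bar u$ along which the quotient in (4.4) tends to $\ell$, and put $t_k=\varrho(u_k)$. By (4.7), $D(u_k)=O(t_k^2)$. By (4.1), a subsequence satisfies $d_0(u_k)/t_k\overset{*}{\rightharpoonup}\mu$. Lemma 4.5 gives $\mu\in\mathcal C$ and $P_{t_k}(u_k,\mu)\to\ell$. For each fixed $N$, insert $t=t_k$ and $u=u_k$ in (4.10). Both penalty terms tend to zero, so $\mathcal Q(\mu)\le\ell$.

*Step 2: $\ell\le\mathcal Q(\mu)$ for all $\mu\in\mathcal C$.* Let $q>\mathcal Q(\mu)$ be a real number. For every $N$ there are $t_N\in(0,1/N)$ and $u_N\in\mathcal U_{ad}$ for which the expression in braces in (4.10) is less than $q$. By (4.9),

$$
P_t(u,\mu)\ge\frac{D(u)}{t^2}-C_\mu\Big(1+\frac{\varrho(u)}t\Big).
$$

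Consequently,

$$
\frac{D(u_N)}{t_N^2}+N\Big\|\mu-\frac{d_0(u_N)}{t_N}\Big\|_*+(N-C_\mu)\Big|1-\frac{\varrho(u_N)}{t_N}\Big|\le q+2C_\mu.
$$

It follows that $\varrho(u_N)/t_N\to1$ and $D(u_N)=O(t_N^2)$. The functions $d_0(u_N)/t_N$ are then bounded in $L^1(\Omega)$, and they converge weak* to $\mu$. By (4.8), $J(u_N)-J(\bar u)\le(q+o(1))t_N^2$. Hence $\ell\le q$.

The two steps prove (4.4), including attainment. If $\ell=+\infty$, then $\mathcal Q\equiv+\infty$ on $\mathcal C$, which contains $0$.

*Step 3: consequences.* A local solution has $\ell\ge0$. Each of (a) and (b) is equivalent to $\ell>0$. If (b) holds, a suitable convex combination of (b) and (4.7) gives growth in $D(u)+\varrho(u)^2$ near $\bar u$. Since $\|y_u-\bar y\|_2\le C\varrho(u)$, Lemma 2.3 yields (c). Finally, (c) implies (b) by (2.5). ∎

The following example shows that some regularity of $\bar\varphi$ is needed when $n=3$, and that the threshold in Theorem 3.1 is sharp in this dimension.

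*Example 4.7 (a Hölder continuous adjoint state).* Let $\Omega$ be the unit ball of $\mathbb R^3$, $A=-\Delta+1$, $[\alpha,\beta]=[0,1]$, and $\sigma\in(0,1]$. For $j\ge2$ put

$$
x^j=(2^{-j},0,0),\qquad r_j=2^{-(j+4)/\sigma},\qquad B^j=B_{4r_j}(x^j).
$$

These balls are disjoint, and $12r_j^\sigma\le|x|\le20r_j^\sigma$ in $B^j$.

Let $\phi_0$ be smooth and positive away from the origin, equal to $|x|$ for $|x|\le1/2$, and constant near $\Gamma$. Take $\zeta\in C_c^\infty(B_2(0))$ with $0\le\zeta\le1$ and $\zeta=1$ in $B_1(0)$, and define

$$
\phi=\phi_0+\sum_{j\ge2}\zeta\Big(\frac{x-x^j}{r_j}\Big)\big(r_j^{2+\sigma}-\phi_0\big).
$$

The derivatives of order $i\le2$ of the $j$th term are $O(r_j^{\sigma-i})$, and the terms have disjoint supports. Hence $\phi\in C^{0,\sigma}(\bar\Omega)\cap W^{2,p}(\Omega)$ for $3/2<p<3/(2-\sigma)$.

Let $\xi=r_j^{2+\sigma}$ in $B^j$ and $\xi=\phi_0$ outside these balls. Then $b=\xi/\phi$ satisfies $0<b\le1$ a.e., and $b=1$ in $B_{r_j}(x^j)$. For $\kappa>0$ we take

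$$
f(x,y,u)=b(x)u-\kappa u^2y,\qquad L(x,y)=(A\phi)(x)\,y. \tag{4.11}
$$

Assumptions 1–3 hold. The control $\bar u=0$ has $\bar y=0$, $\bar\varphi=\phi$, and $\bar\varphi d_0(x,s)=\xi(x)s$, so it is an extremal. Summing a geometric series gives $|\{\xi<\varepsilon\}|\le C\varepsilon^{3/(2+\sigma)}$. By Remark 3.3, (3.4) holds with $\gamma=\gamma_*$.

Let $u_j=\chi_{B^j}$, with state $y_j\ge0$. Let $Y>0$ solve $-\Delta Y+Y=\chi_{B_1(0)}$ in $B_4(0)$ with zero boundary values. As soon as $1+\kappa\le r_j^{-2}$, comparison in $B^j$ gives $y_j(x)\ge r_j^2Y((x-x^j)/r_j)$. On the annulus $2r_j<|x-x^j|<3r_j$ we have $\phi\ge12r_j^\sigma$. Therefore

$$
J(u_j)=\int_{B^j}(\xi-\kappa\phi y_j)\,dx\le(C-c\kappa)\,r_j^{5+\sigma},
$$

with $C,c>0$ independent of $j$ and $\kappa$. For large $\kappa$, the control $\bar u$ is not a local solution. So $\gamma=\gamma_*$ cannot be admitted in Theorem 3.1.

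Now let $\sigma<1$, $\omega=|s|$, and $\theta=0$. For fixed $\mu\in\mathcal C$ and $\lambda\in\mathbb R$,

$$
E(tz_\mu,0,t\lambda)\le\int_\Omega(Ct-\xi)^+dx=O(t^{1+\gamma_*})=o(t^2).
$$

Hence $\mathcal Q\equiv+\infty$, and Theorem 4.1 fails if $C^1$ is replaced by $C^{0,\sigma}$ with $\sigma<1$. We do not know whether Lipschitz continuity of $\bar\varphi$ would suffice.

## 5. Evaluation of the growth constant for control-affine equations

Let $f(x,y,u)=f_0(x,y)+uf_1(x,y)$, and let $\bar u$ be an extremal. Put

$$
b_0=f_1(\cdot,\bar y),\qquad b_1=\partial_yf_1(\cdot,\bar y),\qquad \xi=\bar\varphi b_0.
$$

In this section we assume that

$$
b_0,b_1\in C(\bar\Omega),\qquad |\{|\xi|\le\varepsilon\}|\le K\varepsilon\quad\forall\varepsilon>0. \tag{5.1}
$$

The case $f_1=-y$ corresponds to the bilinear problem of [6], under the structural assumption made there, with Neumann conditions and a control acting on all of $\Omega$.

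For $t>0$, define a measure $\Theta_t$ on $\bar\Omega\times\mathbb R$ by

$$
\int g(x,r)\,d\Theta_t=\frac{\beta-\alpha}t\int_\Omega g\big(x,\xi(x)/t\big)\,dx.
$$

By (5.1), $\Theta_t(\bar\Omega\times[-r,r])\le(\beta-\alpha)Kr$. So every sequence $t_k\to0$ has a subsequence along which $\Theta_{t_k}$ converges vaguely, and the limit does not charge $\{r=0\}$. Let $\mathcal T$ be the set of all such limits.

Let $\mathcal P$ be the set of probability measures $m$ on $\bar\Omega\times\mathbb R$ such that $\int|r|\,dm<\infty$ and $m\le\Theta$ for some $\Theta\in\mathcal T$. For $m\in\mathcal P$, define $\mu_m$ and $z_m$ by

$$
\langle\mu_m,\psi\rangle=\int\operatorname{sgn}(r)\,b_0(x)\psi(x)\,dm,\qquad z_m=z_{\mu_m}.
$$

**Theorem 5.1.** *Let Assumptions 1–3 hold with $f$ affine in $u$, and let $\bar u$ be an extremal satisfying (5.1). If $n=3$, let $\bar\varphi$ be $C^1$ near $Z$. Then, for every $m\in\mathcal P$, the function $\bar\varphi z_m$ is continuous on $\bar\Omega$ and vanishes on $Z$, and*

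$$
\liminf_{u\to\bar u,\ u\ne\bar u}\frac{J(u)-J(\bar u)}{\|u-\bar u\|_1^2}=\min_{m\in\mathcal P}\Big\{\int\big[\,|r|+\operatorname{sgn}(r)\,b_1\,\bar\varphi z_m\big]\,dm+\frac12\int_\Omega\bar H_{yy}z_m^2\,dx\Big\}, \tag{5.2}
$$

*where $\min\emptyset=+\infty$. In particular, quadratic growth in $L^1$ holds if and only if the expression in braces is positive for all $m\in\mathcal P$.*

*Proof.* We use section 4 with $\omega=|s-\bar u|$ and $\theta=0$. Denote the left-hand side of (5.2) by $\ell$ and the expression in braces by $q(m)$.

By (2.3), $\bar u=\alpha$ where $\xi>0$ and $\bar u=\beta$ where $\xi<0$. For $u\in\mathcal U_{ad}$, let $m_{u,t}$ be the image of $t^{-1}|u-\bar u|\,dx$ under $x\mapsto(x,\xi(x)/t)$. Then $m_{u,t}\le\Theta_t$, its total mass is $\|u-\bar u\|_1/t$, and

$$
\frac{D(u)}{t^2}=\int|r|\,dm_{u,t},\qquad \frac1t\int_\Omega\psi\,d_i(u)\,dx=\int\operatorname{sgn}(r)\,b_i\psi\,dm_{u,t} \tag{5.3}
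$$

for $i=0,1$ and $\psi\in C(\bar\Omega)$.

Let $m\in\mathcal P$. Write $m=h\Theta$, where $0\le h\le1$ and $\Theta=\lim\Theta_{t_k}$. Choose $h_j\in C_c(\bar\Omega\times(\mathbb R\setminus\{0\}))$ with $0\le h_j\le1$ and $\int(1+|r|)|h_j-h|\,d\Theta\to0$. The controls

$$
u_{jk}=\bar u+(\beta-\alpha)\operatorname{sgn}(\xi)\,h_j(\cdot,\xi/t_k)
$$

are admissible, and $m_{u_{jk},t_k}=h_j\Theta_{t_k}$. Along a diagonal sequence $k=k(j)\to\infty$, the integrals of $1$, of $|r|$, and of $\operatorname{sgn}(r)\psi(x)$ with respect to these measures converge to the corresponding integrals with respect to $m$. This is arranged first for a countable dense set of functions $\psi$, and then holds for all $\psi\in C(\bar\Omega)$. By (5.3) and Lemma 4.5, $\mu_m\in\mathcal C$ and $\ell\le q(m)$.

Conversely, let $\ell<\infty$, and take $u_k$, $t_k$, and $\mu$ from Step 1 of the proof of Theorem 4.1. The probability measures $m_{u_k,t_k}$ have bounded first moments. Along a subsequence, they converge narrowly to some $m$, and $\Theta_{t_k}$ converges vaguely to some $\Theta\ge m$. The first moment is lower semicontinuous, so $m\in\mathcal P$. Since $m$ does not charge $\{r=0\}$, we can pass to the limit in the second identity of (5.3). This gives $\mu=\mu_m$ and $q(m)\le\lim P_{t_k}(u_k,\mu)=\ell$. ∎

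We finish with a nonlinear problem with analytic data. Its extremal is constant and has no switching curve. Optimality is decided by the interaction of two isolated points.

*Example 5.2 (a threshold that $J'$ and $J''$ do not detect).* Let $\Omega=(0,\pi)^2$, $A=-\Delta+1$, and $[\alpha,\beta]=[0,1]$. Define $f$ and $L$ by (4.11), with

$$
\phi(x)=2-\cos x_1-\cos x_2,\qquad b=4-\phi.
$$

The control $\bar u=0$ is an extremal with $\bar y=0$, $\bar\varphi=\phi$, and $\bar H_{yy}=0$. With $\xi=\phi b$,

$$
J(u)=\int_\Omega(\xi u-\kappa\phi u^2y_u)\,dx.
$$

Thus $J'(\bar u)v=\int_\Omega\xi v\,dx$ and $J''(\bar u)=0$, for every $\kappa>0$.

The function $\xi\ge0$ vanishes only at $x^0=(0,0)$ and $x^1=(\pi,\pi)$, and $\xi(x)\sim2|x-x^i|^2$ near these points. Hence (1.3) and (3.4) hold with $\gamma=1$. Moreover, $Z=\{x^0\}$. Let $G=z_{\delta_{x^0}}$. By reflection,

$$
G(x)=\frac2\pi\sum_{j\in\mathbb Z^2}K_0(|x-2\pi j|)>0,
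$$

where $K_0$ is the modified Bessel function. We claim that

$$
\liminf_{u\to0,\ u\ne0}\frac{J(u)}{\|u\|_1^2}=\frac2\pi-4\kappa\,G(x^1). \tag{5.4}
$$

First, $\mathcal Q$ does not change if $f$ is replaced by the affine function $u(b-\kappa y)$. Indeed, every $\mu\in\mathcal C$ has the form $c\,\delta_{x^0}$. If $c\ge0$, then $z_\mu\ge0$ and the function maximized in (4.2) is convex in $s$. Its maximum is attained at $s\in\{0,1\}$, where the two nonlinearities agree. If $c<0$, then $\mathcal Q(\mu)=+\infty$ for both problems. Otherwise, Step 2 of the proof of Theorem 4.1 would exhibit $\mu$ as a limit of the nonnegative functions $d_0(u_N)/t_N$.

By Theorem 4.1, we may therefore compute the left-hand side of (5.4) from (5.2), with $b_0=b$ and $b_1=-\kappa$. Near each of the two corners, the set $\{\xi<\varepsilon\}$ has area $\pi\varepsilon/8+o(\varepsilon)$. So $\mathcal T$ consists of the single measure

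$$
\frac\pi8\,(\delta_{x^0}+\delta_{x^1})\otimes\chi_{(0,\infty)}\,dr.
$$

Let $m\in\mathcal P$ have mass $\tau$ over $x^0$ and mass $1-\tau$ over $x^1$. Then $z_m=4\tau G$. The function $\bar\varphi z_m$ equals $0$ at $x^0$ and $16\tau G(x^1)$ at $x^1$. The least possible first moment of $m$ is $\frac4\pi(\tau^2+(1-\tau)^2)$. Thus the right-hand side of (5.2) is

$$
\min_{0\le\tau\le1}\Big\{\frac4\pi\big(\tau^2+(1-\tau)^2\big)-16\kappa\,G(x^1)\,\tau(1-\tau)\Big\}.
$$

The minimum is attained at $\tau=1/2$, which proves (5.4).

Put $\kappa_0=1/(2\pi G(x^1))$. For $\kappa<\kappa_0$, the control $\bar u$ is optimal in a strong neighborhood, with quadratic growth in $L^1$. For $\kappa>\kappa_0$, it is not a local solution in any $L^p(\Omega)$ with $p<\infty$. In particular, the condition $\gamma>1$ in Theorem 3.1 is sharp for $n=2$.
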